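\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\LV}{\mathrm{LV}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\area}{area}

\title{Nonlinear Least Volume Analysis:\\ Equivalence to PCA and Sharp Bounds on the Optimal Volume}
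\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Least Volume} (LV) regularizes an autoencoder by minimizing the product of its latent standard deviations under a Lipschitz constraint on the decoder. Chen, Diniz and Fuge proved that it returns Principal Component Analysis (PCA) when the encoder and decoder are linear. We analyze the problem over all continuous encoders and all Lipschitz decoders. For unimodal elliptical data, flat or isometrically bent, every solution undoes the bending and then performs PCA. For any density on a compact $n$-dimensional dataset with a global chart, $n\ge2$, we determine the least volume up to a factor smaller than $1.82$. It lies between an explicit functional of the density's decreasing rearrangement and $\kappa_n$ times that functional, and we find the best constant $\kappa_n$ in every dimension. For uniform data we obtain the exact value. It is attained only on bent ellipsoids, and on datasets as simple as a square every minimizing sequence collapses a latent dimension. Finally, for Gaussian scale mixtures, PCA is the only lossless minimizer of the na\"ive volume penalty, however large the latent space is.
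\end{abstract}

\section{Introduction}
\label{sec:intro}

An autoencoder is easiest to interpret when its latent space has no spare dimensions and the spread of each coordinate says how much that coordinate matters. Least Volume \citep{CF,CDF} pursues both goals with one objective. Among the autoencoders with optimal reconstruction and a $1$-Lipschitz decoder, it asks first for the fewest non-constant latent coordinates, and then for the smallest product of their standard deviations (STDs). This product is called the \emph{volume}. The main theoretical support for the method is a linear result: a linear autoencoder of least volume recovers the principal components \citep[\S3.4]{CDF}. The evidence for similar behavior in nonlinear models is experimental.

What does LV return once nonlinear maps are allowed? The linear argument gives little guidance, because a Lipschitz decoder can fold a very long latent set into a small dataset. It is not even clear that a minimizer exists. We study this question under the following form of the manifold hypothesis.

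\begin{assumption}[Data with a Density]
\label{as:density}
The data point $X\in\R^D$ has law $\mu$. The dataset $\gX=\supp\mu$ is contained in an embedded $C^1$ submanifold $M$ without boundary, of dimension $n\ge2$. The law $\mu$ has a density $f$ with respect to $n$-dimensional Hausdorff measure, with $f=0$ outside $\gX$.
\end{assumption}

\noindent The dataset itself may have a boundary, corners or several components. Write $\LV(\mu)$ for the infimum of the volume with $n$ latent coordinates. The answer is governed by a number $V^*(f)$, the volume of the symmetric decreasing rearrangement of $f$ (Def.~\ref{def:vstar}). Our contributions are as follows.

\begin{enumerate}
\item We extend the equivalence with PCA to nonlinear autoencoders. We always have $\LV(\mu)\ge V^*(f)$. This bound is attained exactly for unimodal elliptical data, possibly bent, and then every solution is PCA in the unbent coordinates (Theorem~\ref{thm:pca}). Unless the density is uniform, near-minimizers are close to PCA as well (Theorem~\ref{thm:stable}).

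\item We determine the least volume of general data up to a sharp constant. If $\gX$ is compact and has a global chart, then
\begin{equation}
\label{eq:main}
V^*(f)\le \LV(\mu)\le \kappa_nV^*(f),\qquad
\kappa_n=\frac{\sqrt n\,\omega_n}{\sqrt{12}\,\omega_{n-1}}\Big(\frac{n}{n-1}\Big)^{\frac{n+1}{2}},
\end{equation}
where $\omega_k$ is the volume of the unit ball of $\R^k$. Neither constant can be improved in any dimension (Theorems~\ref{thm:main} and~\ref{thm:sharp}). We have $\kappa_n\le\kappa_2=\pi/\sqrt3$ and $\kappa_n\to\sqrt{\pi\mathrm e/6}\approx1.19$. This factor applies to the whole product of $n$ STDs, whatever the shape and curvature of $\gX$.

\item We solve the problem for uniform data on such datasets (Theorem~\ref{thm:uniform}). Here $\LV(\mu)=V^*(f)$ for every shape. On a cube or a Swiss roll there is no minimizer, and along every minimizing sequence the largest STD tends to infinity while the smallest tends to zero.

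\item We treat the na\"ive volume penalty $\prod_i(\sigma_i+\eta)$ of \citet{CDF}. For Gaussian scale mixtures, its only minimizer under exact reconstruction is PCA, for every $\eta>0$ and every latent dimension $m\ge n$ (Theorem~\ref{thm:naive}).
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:problem} sets up the nonlinear problem. Section~\ref{sec:theory} proves the lower bound and derives the equivalence to PCA from its equality case. Section~\ref{sec:general} constructs nearly optimal autoencoders for general datasets and proves that $\kappa_n$ is sharp. Section~\ref{sec:naive} deals with the na\"ive penalty. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists the findings and their limits.

\section{Nonlinear Least Volume Problems}
\label{sec:problem}

Throughout, $\|\cdot\|$ is the Euclidean norm and $B_r$ is the open ball of radius $r$ about $0$ in $\R^n$. We write $|C|$ for the $n$-dimensional Hausdorff measure of a set $C$, normalized to agree with Lebesgue measure on $\R^n$.

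\subsection{Volume Minimization without Linearity}

\begin{definition}[Least Volume Problem]
An autoencoder $(e,g)$ is \emph{admissible} if $e:\R^D\to\R^m$ is continuous, $g:\R^m\to\R^D$ is $1$-Lipschitz, $g\circ e=\id$ on $\gX$, and the coordinates of $Z=e(X)$ have finite STDs $\sigma_i$. A coordinate is \emph{active} if $\sigma_i>0$, and $\vol(Z)$ is the product of the active STDs. A \emph{solution} is an admissible autoencoder that minimizes first the number of active coordinates and then $\vol(Z)$. We denote by $\LV(\mu)$ the infimum of $\vol(Z)$ over admissible autoencoders with $m=n$.
\end{definition}

This is the problem of \citet[\S2.3]{CDF} with unrestricted model capacity. A Lipschitz bound $K\neq1$ only rescales the latent space. Inactive coordinates are constant on $\gX$, so they can be dropped.

\begin{remark}
The linear result also covers finite samples and lossy reconstruction. Both settings degenerate under unrestricted capacity. A finite sample is encoded exactly by one coordinate, if its points are placed far apart on a line. For $m<n$, a long curve makes the reconstruction error arbitrarily small, but Lemma~\ref{lem:lower} shows that it cannot vanish.
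\end{remark}

\subsection{The Rearranged Volume and Elliptical Data}

\begin{definition}[Rearranged Volume]
\label{def:vstar}
Let $f^\#$ be the non-increasing function on $(0,\infty)$ whose superlevel sets have the same measures as those of $f$. Let $X^*\in\R^n$ have density $f^\#(\omega_n\|x\|^n)$. The \emph{rearranged volume} is
\[
V^*=V^*(f)=\vol(X^*)=\big(\E\|X^*\|^2/n\big)^{n/2}.
\]
\end{definition}

Put $F(t)=\int_0^tf^\#$, and define $r_0\in(0,\infty]$ by $\omega_nr_0^n=|\{f>0\}|$. Then $\mu(C)\le F(|C\cap\gX|)$ for every measurable $C$, and $F$ is strictly increasing on $[0,\omega_nr_0^n)$. We call the data \emph{uniform} if $f$ is almost everywhere constant on $\{f>0\}$.

\begin{definition}[Bending]
An injective map $\chi$ from an open convex set $E\subseteq\R^n$ into a Euclidean space is a \emph{bending} if, for every $s_0\in E$, the ratio $\|\chi(s)-\chi(s')\|/\|s-s'\|$ tends to $1$ as $s,s'\to s_0$.
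\end{definition}

Every $C^1$ embedding with $D\chi^\top D\chi=I$ is a bending. The Swiss roll is the standard example.

\begin{lemma}
\label{lem:bend}
A bending is $1$-Lipschitz and preserves the measure $|\cdot|$. A bending with values in $\R^n$ is a rigid motion.
\end{lemma}
\begin{proof}
A bending is locally $(1+\epsilon)$-bi-Lipschitz for every $\epsilon>0$. Together with convexity and injectivity, this gives the first claim. If the values lie in $\R^n$, the map is open by invariance of domain, and its inverse is a bending on each ball in the image. So the map preserves distances locally. It is therefore a rigid motion near each point, and hence on the connected set $E$.
\end{proof}

\begin{definition}[Elliptical Data and PCA Codes]
\label{def:ell}
The data are \emph{elliptical} if $X=\chi(S)$, where
\begin{enumerate}
\item $S\in\R^n$ has density $\varphi(\|As\|)$, with $|\det A|=1$ and $\varphi$ non-increasing;
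\item $\chi:\supp S\to\gX$ is a homeomorphism and is a bending on the interior of $\supp S$.
\end{enumerate}
A \emph{PCA code} is a vector $US+b$ with $U$ orthogonal and $\Cov(US)$ diagonal.
\end{definition}

Note that unimodality is part of this definition. When $\chi$ is affine, it includes the Gaussian and Student laws and the uniform laws on ellipsoids. A PCA code then consists of the usual principal component scores of $X$, up to order, signs and a shift.

\section{Theoretical Analysis of Nonlinear Least Volume}
\label{sec:theory}

A limit of continuous encoders need not be continuous, so this section works with a larger class. A \emph{code} is a pair $(Z,g)$ in which $Z$ is a square-integrable random vector in $\R^n$, the map $g:\R^n\to\R^D$ is $1$-Lipschitz, and $g(Z)=X$ almost surely. A code is \emph{extremal} if $\vol(Z)=V^*$.

\subsection{How Small Can the Volume Be?}

Maps that shrink measure can only concentrate a distribution \citep[cf.][]{MR}. This gives the lower bound.

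\begin{lemma}
\label{lem:lower}
Every admissible autoencoder has at least $n$ active coordinates. Every code has $n$ active coordinates and satisfies $\vol(Z)\ge V^*$.
\end{lemma}
\begin{proof}
A Lipschitz image of $\R^{n-1}$ has measure zero and cannot carry $\mu$. This proves the claims about active coordinates. Given a code, put
\begin{equation}
\label{eq:white}
V=\vol(Z),\quad A=\diag(V^{1/n}/\sigma_i),\quad W=A(Z-\E Z),\quad G(w)=g(A^{-1}w+\E Z).
\end{equation}
Then $G(W)=X$. Since $\det A=1$, we have $|G(C)|\le|C|$ for all $C$, and so
\begin{equation}
\label{eq:chain}
\PP(\|W\|<r)\le\mu(G(B_r))\le F(|G(B_r)\cap\gX|)\le F(|B_r|)=\PP(\|X^*\|<r).
\end{equation}
Integration gives
\begin{equation}
\label{eq:deficit}
nV^{2/n}=\E\|W\|^2=n(V^*)^{2/n}+\int_0^\infty2r\big[F(|B_r|)-\PP(\|W\|<r)\big]\,dr,
\end{equation}
and the integrand is non-negative.
\end{proof}

\subsection{An Extremal Decoder Is a Bending}

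The problem does not ask the decoder to be an isometry, but equality in Lemma~\ref{lem:lower} forces it to be one. The comparison of two balls below is the classical argument for Lipschitz--volume rigidity \citep[see][]{BI}.

\begin{lemma}
\label{lem:rigid}
Let $(Z,g)$ be extremal with $\E Z=0$, and put $E=\{z:\|Az\|<r_0\}$, with $A$ as in \eqref{eq:white}. Then $g|_E$ is a bending with values in $\gX$, and $Z$ has density $f^\#(\omega_n\|Az\|^n)$.
\end{lemma}
\begin{proof}
Put $E_r=A^{-1}B_r$. By \eqref{eq:deficit} and the continuity of $F$, equality holds throughout \eqref{eq:chain} for every $r$. For $r<r_0$ this gives $|g(E_r)\cap\gX|=|E_r|$. A Borel set $C\subseteq E_r$ therefore satisfies $|E_r|\le|g(C)\cap\gX|+|E_r\setminus C|$. Letting $r\uparrow r_0$, we obtain
\begin{equation}
\label{eq:preserve}
|g(C)\cap\gX|=|C|\qquad\text{for all Borel }C\subseteq E.
\end{equation}
In particular the open set $E\setminus g^{-1}(\gX)$ has measure zero, so it is empty.

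Fix $z_0\in E$ and $\epsilon>0$. Let $\pi$ be the orthogonal projection onto the tangent space of $M$ at $g(z_0)$. On a neighborhood of $g(z_0)$ in $M$, it has a $(1+\epsilon)$-Lipschitz inverse. Take $z\ne z'$ close to $z_0$ and put $\rho=\|z-z'\|/2$. The open balls of radius $\rho$ about $z$ and $z'$ are disjoint. By \eqref{eq:preserve}, the image of their union under $\pi\circ g$ has measure at least $2(1+\epsilon)^{-n}\omega_n\rho^n$. This image lies in two balls of radius $\rho$ whose centers are at most $\|g(z)-g(z')\|$ apart. These balls must be almost disjoint when $\epsilon$ is small. Hence $\|g(z)-g(z')\|/\|z-z'\|\to1$ as $z,z'\to z_0$.

It follows that $g|_E$ is locally injective, and so it is an open map into $M$. If two points had the same image, disjoint balls about them would have images overlapping in positive measure, contrary to \eqref{eq:preserve}. Thus $g|_E$ is a bending.

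Equality in \eqref{eq:chain} also gives $Z\in E$ almost surely. So $Z$ has density $p=(f\circ g)\mathbf 1_E$, which is equimeasurable with $f$. Given $\lambda>0$, put $C=\{p>\lambda\}$ and choose $r$ with $|E_r|=|C|$. Then $\int_{E_r}p=F(|C|)=\int_Cp$, which can be written as
\[
\int_{C\setminus E_r}(p-\lambda)+\int_{E_r\setminus C}(\lambda-p)=0.
\]
Both integrands are non-negative, and the first is positive. So $C=E_r$ up to a null set, which identifies $p$.
\end{proof}

\subsection{Nonlinear Least Volume Is PCA on Elliptical Data}

\begin{theorem}[Nonlinear Equivalence to PCA]
\label{thm:pca}
Suppose $V^*<\infty$. An admissible autoencoder with $n$ active coordinates and volume $V^*$ exists if and only if the data are elliptical. In that case the latent vectors of the extremal codes are exactly the PCA codes. Consequently, for every $m\ge n$, an admissible autoencoder solves the LV problem if and only if its active coordinates form a PCA code.
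\end{theorem}
\begin{proof}
Suppose such an autoencoder exists. Drop its inactive coordinates, center $Z=e(X)$, and apply Lemma~\ref{lem:rigid}. The support of $Z$ is $\overline E$, and $e(g(Z))=Z$ almost surely. By continuity, $e$ and $g$ are inverse homeomorphisms between $\gX$ and $\overline E$. So the data are elliptical, with $S=Z$ and $\chi=g$.

Conversely, let $X=\chi(S)$ be as in Def.~\ref{def:ell}. By Lemma~\ref{lem:bend}, the density of $S$ is equimeasurable with $f$. Hence $AS$ has the law of $X^*$, and
\begin{equation}
\label{eq:det}
V^*=\sqrt{\det\Cov S}.
\end{equation}
This is the volume of any PCA code $US+b$. To realize that code, extend $U\chi^{-1}+b$ from $\gX$ to $\R^D$ by Tietze's theorem. As the decoder take $z\mapsto\chi(P(U^\top(z-b)))$, where $P$ is the nearest-point projection onto the convex set $\supp S$. This autoencoder is admissible, and it is a solution by Lemma~\ref{lem:lower}.

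Finally, let $(Z,g)$ be any centered extremal code, with $E$ as in Lemma~\ref{lem:rigid}. The map $\chi^{-1}\circ g:E\to\R^n$ is continuous and injective. Its image is therefore open and lies in the interior of $\supp S$. So this map is a bending, and it is a rigid motion by Lemma~\ref{lem:bend}. Thus $Z=US$ with $U$ orthogonal. By \eqref{eq:det}, $\prod_i\sigma_i^2=\det\Cov Z$. This is the equality case of Hadamard's inequality, so $\Cov Z$ is diagonal.
\end{proof}

\begin{remark}
When $\chi$ is affine, the theorem proves the importance ordering effect for nonlinear models. Replacing the coordinates in an index set $I$ by their means keeps the code in its support, where $g$ preserves distances. The resulting mean squared error is exactly $\sum_{i\in I}\sigma_i^2$.
\end{remark}

\subsection{Are Near-Minimizers Close to PCA?}

A sequence of codes can fail to converge by becoming very long in one direction and very thin in another. The next two lemmas show that this is the only obstruction, and that it cannot occur near the value $V^*$ unless the data are uniform.

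\begin{lemma}
\label{lem:compact}
Let $(Z_k,g_k)$ be centered codes with $\vol(Z_k)\to V^*<\infty$ and with all STDs bounded away from zero. Along a subsequence, $(X,Z_k)$ converges in law to $(X,Z)$ for an extremal code $(Z,g)$, and every STD converges to that of $Z$.
\end{lemma}
\begin{proof}
The STDs are also bounded above, so the laws of $(X,Z_k)$ are tight. The inequality $\|g_k(0)\|\le\|X\|+\|Z_k\|$ then shows that $g_k(0)$ is bounded. Pass to a subsequence on which the laws converge and $g_k\to g$ locally uniformly. In the limit, $g(Z)=X$, $\E Z=0$ and $\sigma_i(Z)\le\liminf_k\sigma_i(Z_k)$. Since $\vol(Z)\ge V^*=\lim_k\vol(Z_k)$, the code is extremal and all STDs converge.
\end{proof}

\begin{lemma}
\label{lem:nocollapse}
Suppose the data are not uniform. If $(Z_k,g_k)$ are codes with $\vol(Z_k)\to V^*<\infty$, then their STDs are bounded away from zero.
\end{lemma}
\begin{proof}
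Otherwise we may assume $\sigma_n(Z_k)\to0$. Define $W_k$ and $G_k$ by \eqref{eq:white}. The Lipschitz constant of $G_k$ along vertical lines, those parallel to the last axis, tends to zero. By \eqref{eq:deficit} and monotonicity in $r$, every term of \eqref{eq:chain} tends to $F(|B_r|)$, for every $r$.

Choose $\lambda>0$ such that $Y=\{f>\lambda\}$ has $0<\mu(Y)<1$. Define $a$ by $|B_a|=|Y|$, and fix $b\in(a,r_0)$. Since $|G_k(B_a)|\le|Y|$ and $\mu(Y)=F(|B_a|)$,
\[
\int_{Y\setminus G_k(B_a)}(f-\lambda)\le\mu(Y)-\mu(G_k(B_a))\longrightarrow0.
\]
Hence $|Y\setminus G_k(B_a)|\to0$. Since $F$ is strictly increasing on $[0,|B_b|]$, we also have
\begin{equation}
\label{eq:fill}
|G_k(B_b)\cap\gX|\longrightarrow|B_b|.
\end{equation}

Given $\epsilon>0$, take a compact $C\subseteq Y$ with $|C|>|B_a|-\epsilon$ and an open $O\supseteq C$ with $|O\cap\gX|<|B_a|+\epsilon$. For large $k$, the set $C_k=B_a\cap G_k^{-1}(C)$ has measure at least $|B_a|-2\epsilon$. Let $C_k^+$ be the union of the vertical chords of $B_b$ that meet $C_k$. Each chord has length at most $2a$ inside $B_a$ and at least $2(b-a)$ outside it, so $|C_k^+|\ge(b/a)|C_k|$. For large $k$ we have $G_k(C_k^+)\subseteq O$. Therefore
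\[
|G_k(B_b)\cap\gX|\le|O\cap\gX|+|B_b\setminus C_k^+|\le|B_b|+|B_a|+\epsilon-\tfrac ba(|B_a|-2\epsilon).
\]
For small $\epsilon$ this contradicts \eqref{eq:fill}.
\end{proof}

\begin{theorem}[Stability]
\label{thm:stable}
Let the data be elliptical and not uniform. If $(Z_k,g_k)$ are codes with $\vol(Z_k)\to V^*<\infty$, then the $L^2$ distance from $Z_k$ to the set of PCA codes tends to zero.
\end{theorem}
\begin{proof}
Center the codes. By Lemmas~\ref{lem:compact} and~\ref{lem:nocollapse} and Theorem~\ref{thm:pca}, every subsequence has a further subsequence on which $(X,Z_k)$ converges in law to $(X,U\chi^{-1}(X))$, where $U\chi^{-1}(X)$ is a PCA code. Since $\chi^{-1}$ is continuous, $Z_k\to U\chi^{-1}(X)$ in probability. The second moments converge too, so the convergence holds in $L^2$.
\end{proof}

\subsection{Is Ellipticity Needed?}

Linear regressions characterize elliptical symmetry \citep{NS,Eaton}, and \citet{Alcorta} recently expressed this through products of prediction error variances. The same mechanism gives a converse to Theorem~\ref{thm:pca}.

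\begin{proposition}
\label{prop:converse}
Let $D=n$, let $\E\|X\|^2<\infty$, and suppose the superlevel sets of $f$ are convex. Ordinary PCA solves the LV problem of $LX$ for every invertible matrix $L$ if and only if the data are elliptical.
\end{proposition}
\begin{proof}
If the data are elliptical, then $\chi$ is a rigid motion and every $LX$ is elliptical, so Theorem~\ref{thm:pca} applies.

Otherwise, normalize $X$ to have mean $0$ and covariance $I$. Its law is not rotation invariant, since its convex superlevel sets would then be balls. So its characteristic function has a nonzero tangential derivative on some sphere. After a rotation, this reads $\E[X_2\exp(\mathrm itX_1)]\ne0$ for some $t$. A suitable multiple $h$ of $\sin(t\,\cdot)$ or $\cos(t\,\cdot)$ then satisfies $q^2:=\Var(X_2-h(X_1))<1$.

On the data $(\Lambda X_1,X_2,\dots,X_n)$, PCA has volume $\Lambda$. The shear that replaces $x_2$ by $x_2-h(x_1/\Lambda)$ has a $K$-Lipschitz inverse, with $K=1+\Lip(h)/\Lambda$. Multiplying the shear by $K$ gives an admissible encoder of volume $K^nq\Lambda$. This is less than $\Lambda$ for large $\Lambda$.
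\end{proof}

\section{Least Volume of General Datasets}
\label{sec:general}

The bound $V^*$ ignores the shape of the dataset. In this section we show that it is nevertheless nearly achievable. We cut the dataset into small boxes, sort them by density, and unfold them into one thin sheet. The difficulty is to do this with a continuous encoder and a globally $1$-Lipschitz decoder, while wasting almost no measure.

\begin{assumption}[Global Chart]
\label{as:chart}
We have $\gX=\psi(\Omega)$, where $\Omega\subset\R^n$ is compact and $\psi$ is a $C^1$ embedding of a neighborhood of $\Omega$ into $M$.
\end{assumption}

Some such condition is needed, since an admissible encoder with $m=n$ embeds $\gX$ in $\R^n$. After multiplying by a cutoff function, we may regard $\psi$ as a Lipschitz map on $\R^n$, unchanged near $\Omega$. Let $\nu_0$ be the law of $\psi^{-1}(X)\in\Omega$.

\subsection{Definitions and Lemmas}

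\begin{definition}[Reachable Law]
Let $\phi$ be a Lipschitz map from $\R^n$ to a Euclidean space, and let $\nu,\nu'$ be compactly supported laws on $\R^n$. We say that $\nu'$ is \emph{$K$-reachable from $(\phi,\nu)$} if it is a limit, in the quadratic Wasserstein distance $W_2$, of push-forwards $e_\#\nu$, where each $e$ is a bi-Lipschitz homeomorphism of $\R^n$ with $\Lip(\phi\circ e^{-1})\le K$.
\end{definition}

\begin{lemma}[Composition]
\label{lem:compose}
If $\nu'$ is $K$-reachable from $(\phi,\nu)$ and $\nu''$ is $K'$-reachable from $(\id,\nu')$, then $\nu''$ is $KK'$-reachable from $(\phi,\nu)$. If a law with STDs $\sigma_1,\dots,\sigma_n$ is $K$-reachable from $(\psi,\nu_0)$, then $\LV(\mu)\le K^n\prod_i\sigma_i$.
\end{lemma}
\begin{proof}
We have $W_2((e'\circ e)_\#\nu,\nu'')\le\Lip(e')W_2(e_\#\nu,\nu')+W_2(e'_\#\nu',\nu'')$. Choosing $e'$ first and $e$ afterwards proves the first claim. For the second, use the encoder $Ke\circ\psi^{-1}$, extended continuously from $\gX$, and the decoder $z\mapsto\psi(e^{-1}(z/K))$.
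\end{proof}

The next lemma lets us check the Lipschitz constraint on a few convex bodies only. It matters that its last bound does not depend on the sets $C_i'$.

\begin{lemma}[Localization]
\label{lem:local}
Let $C_1,\dots,C_N\subset\R^n$ be convex bodies with $C_i\subset c_i+B_r$ and $\|c_i-c_j\|>14r$ for $i\ne j$. Let $G$ be $L$-Lipschitz on $\R^n$, with $L\ge1$, and $1$-Lipschitz on each $C_i$. Let $C_i'$ be a convex body in the interior of $C_i$, and let $\Lambda\ge3L$. Then there is a bi-Lipschitz homeomorphism $\Theta$ of $\R^n$ such that
\[
\Lip(G\circ\Theta^{-1})\le1,\qquad\Theta(x)=x+(\Lambda-1)c_i\ \text{ on }C_i',\qquad\sup_x\|\Theta(x)-\Lambda x\|\le8\Lambda r.
\]
\end{lemma}
\begin{proof}
Let $P_i$ be the projection onto $C_i'$ and put $d_i(x)=\|x-P_ix\|$. For a small $\beta>0$, let $\theta$ be the continuous function equal to $1-\beta$ on $[0,3r]$, affine on $[3r,6r]$, and zero afterwards. Define
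\[
h_1(x)=x-\sum_i\theta(d_i(x))\,(x-P_ix).
\]
The summands have disjoint supports. Along each normal ray of $C_i'$, the map $h_1$ changes the distance $d$ to $d(1-\theta(d))$, which is an increasing bi-Lipschitz function. So $h_1$ is a bi-Lipschitz homeomorphism. It fixes $C_i'$ and moves points by at most $6r$. It is $3$-Lipschitz, because $d\,|\theta'(d)|\le2$.

On $c_i+B_{2r}$ we have $h_1=\beta\,\id+(1-\beta)P_i$. This map is $1$-Lipschitz, and its values lie in $C_i$ when $\beta$ is small. Thus $G\circ h_1$ is $1$-Lipschitz on these balls and $3L$-Lipschitz everywhere.

Next let $\zeta$ be piecewise affine with nodes $\zeta(0)=0$, $\zeta(r)=r$ and $\zeta(2\Lambda r)=2r$. Put $h_2(\Lambda c_i+u)=c_i+\zeta(\|u\|)u/\|u\|$ for $\|u\|\le2\Lambda r$, and $h_2(z)=z/\Lambda$ elsewhere. This is a bi-Lipschitz homeomorphism with $\Lip(h_2)\le1$. At almost every point, either $h_2$ takes its value in some $c_i+B_{2r}$, or $Dh_2=I/\Lambda$. Hence $G\circ h_1\circ h_2$ is $1$-Lipschitz. Since $\|h_2^{-1}(x)-\Lambda x\|\le2\Lambda r$, the map $\Theta=h_2^{-1}\circ h_1^{-1}$ has all three properties.
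\end{proof}

By a \emph{grid} we mean a subdivision of a box by finitely many hyperplanes perpendicular to the coordinate axes.

\begin{lemma}[Cutting and Moving]
\label{lem:cut}
Let $\nu$ be an absolutely continuous law carried by cells $Q_1,\dots,Q_N$ of a grid, with centers $q_i$. Let $\phi$ be Lipschitz, and let $A_i$ be matrices with $\det A_i>0$ and $\|\phi(x)-\phi(x')\|\le\|A_i(x-x')\|$ on $Q_i$. Let $b_1,\dots,b_N\in\R^n$ be distinct. For all large $\Lambda$, the image of $\nu$ under the map
\[
T(x)=A_i(x-q_i)+\Lambda b_i\qquad(x\in Q_i)
\]
is $1$-reachable from $(\phi,\nu)$.
\end{lemma}
\begin{proof}
Let $Q_i^\delta$ be $Q_i$ shrunk about its center by the factor $1-\delta$. Given $R\ge1$, define $\Xi_\delta$ coordinate by coordinate as follows. It translates each shrunk grid interval, with midpoint $q$, by $(R-1)q$. It is affine between these intervals and has slope one beyond them. Then $\Xi_\delta$ is a bi-Lipschitz homeomorphism with a $1$-Lipschitz inverse, and $\Xi_\delta(x)=x+(R-1)q_i$ on $Q_i^\delta$.

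Since $n\ge2$, the points $q_i$ can be moved to the points $b_i$ without collisions. The matrices of positive determinant form a connected group. So isotopy extension gives a diffeomorphism $\Phi_0$, equal to the identity outside a compact set, with $\Phi_0(x)=A_i(x-q_i)+b_i$ near $q_i$. Put $\Phi(x)=R\,\Phi_0(x/R)$.

Fix $R$ large, independently of $\delta$. Then $\Phi\circ\Xi_\delta(x)=A_i(x-q_i)+Rb_i$ on $Q_i^\delta$. The images $C_i$ of the sets $Q_i^\delta$ satisfy the hypotheses of Lemma~\ref{lem:local} for $c_i=Rb_i$ and $G=\phi\circ\Xi_\delta^{-1}\circ\Phi^{-1}$, with $r$ and $L$ independent of $\delta$. Apply that lemma with the factor $\Lambda/R$, taking for $C_i'$ the image of $Q_i^{2\delta}$. The map $e_\delta=\Theta\circ\Phi\circ\Xi_\delta$ equals $T$ on every $Q_i^{2\delta}$ and satisfies $\Lip(\phi\circ e_\delta^{-1})\le1$. It is bounded on $\supp\nu$ uniformly in $\delta$, so $e_\delta\to T$ in $L^2(\nu)$.
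\end{proof}

Moving the pieces leaves large gaps between them. We make these gaps negligible by unfolding every piece into a much wider one. Write $x=(x',x_n)$ with $x'\in\R^{n-1}$.

\begin{definition}[Array]
An \emph{array} with sides $a_1,\dots,a_{n-1}>0$, gap $\gamma>0$ and heights $H_j>0$ is a finite family of boxes
\[
Q_j=\{x:\ |x_l-(a_l+\gamma)j_l|\le a_l/2\ \text{ for }l<n,\quad|x_n|\le H_j/2\},\qquad j\in J\subset\mathbb Z^{n-1}.
\]
Its \emph{period} in direction $l$ is $a_l+\gamma$.
\end{definition}

\begin{lemma}[Unfolding]
\label{lem:unfold}
Let $\epsilon>0$, and let $\nu$ be an absolutely continuous law carried by an array with $\gamma\ge2\max_jH_j/\epsilon$. For all large odd $k$, there are an array $(Q_j')_{j\in J}$ and a map $T$ with the following properties.
\begin{enumerate}
\item The new array has heights $H_j/k$ and first period at most $(1+\epsilon)ka_1$. Its gap and its other sides are unchanged.
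\item The map $T$ sends each of the $k$ equal horizontal layers of $Q_j$ rigidly onto a box in $Q_j'$ of full height, keeping vertical lines vertical.
\item The law $T_\#\nu$ is $(1+\epsilon)$-reachable from $(\id,\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\tau=\epsilon a_1/2$ and take $a_1'=ka_1+(k-1)\tau$ as the new first side. Property 1 holds for large $k$. We choose $k$ first, then a small $\beta>0$, and finally let $\delta\to0$.

\emph{Step 1: a planar snake.} Let $I_p=(a_1+\gamma)p+[-a_1/2,a_1/2]$, where $p$ ranges over a finite block of consecutive integers that contains every $j_1$. We build a map $\Gamma=(\Gamma_1,\Gamma_2)$ of the variables $(t,y)$, with $|y|\le1/2$, from two kinds of pieces. A \emph{run} at the integer level $l$, where $|l|\le(k-1)/2$, has the form
\[
\Gamma(t,y)=(c+t,\ 2l+y)\qquad\text{or}\qquad\Gamma(t,y)=(c-t,\ 2l-y).
\]
A \emph{turn} lasts from a time $t_0$ to $t_0+\tau$ and joins two opposite runs at adjacent levels. It has the form
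\[
\Gamma(t,y)=(x_0\pm\beta\varrho\sin\vartheta,\ u_0\pm\varrho\cos\vartheta),\qquad\varrho=1\pm y,\quad\vartheta=\pi(t-t_0)/\tau.
\]
Here $x_0$ is an endpoint of $I_p$, and $u_0$ is the odd integer between the two runs. The signs are chosen so that $\Gamma$ is continuous and the turn points away from $I_p$.

Starting at the left end of $I_p$, the snake crosses $I_p$ once at each of the $k$ levels, in order. Since $k$ is odd, it finishes at the right end. A run of length $\gamma$ then leads to $I_{p+1}$, where the levels are visited in the opposite order. We choose the origin of time so that the runs and turns at $I_p$ occupy the times $(a_1'+\gamma)p+[-a_1'/2,a_1'/2]$.

This defines $\Gamma$ on a rectangle $I\times[-1/2,1/2]$. For $\beta<\gamma/3$, different pieces meet only at their common ends, so $\Gamma$ is a bi-Lipschitz embedding. By Theorem~A of \citet{Tukia}, every bi-Lipschitz embedding of the boundary of a square into $\R^2$ extends to a bi-Lipschitz homeomorphism of $\R^2$. Using such an extension outside the rectangle, we make $\Gamma$ a bi-Lipschitz homeomorphism of the plane. On the rectangle,
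\begin{equation}
\label{eq:snake}
|\Gamma_2|\le k,\quad|\partial_y\Gamma_2|\le1,\quad|\partial_t\Gamma_2|\le5/\tau,\quad
\nabla\Gamma_1=\begin{cases}(\pm1,0)&\text{on runs},\\O(\beta)&\text{on turns}.\end{cases}
\end{equation}

\emph{Step 2: the decoder.} Let $H_-$ and $H_+$ be the least and the greatest height. The bases of the boxes are at least $\gamma$ apart. By McShane's extension, there is $H:\R^{n-1}\to[H_-,H_+]$ with $\Lip(H)\le\epsilon/2$ that equals $H_j$ on the base of $Q_j$. Put $\tilde H(z')=H(\Gamma_1(z_1,0),z_2,\dots,z_{n-1})$.

We need two odd, increasing, piecewise affine, $1$-Lipschitz homeomorphisms of $\R$. The first, $s_\delta$, has slope $\delta$ on the $k-1$ gaps between the intervals $[2l-\frac12,2l+\frac12]$ and slope one elsewhere. The second, $m_\delta$, is the identity on $[0,\frac12-\delta]$, continues affinely to $m_\delta(H_+/H_-)=\frac12$, and has slope one afterwards. Define $x=G_\delta(z)$ by
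\[
y=m_\delta\Big(\frac{kz_n}{\tilde H(z')}\Big),\qquad x'=(\Gamma_1(z_1,y),z_2,\dots,z_{n-1}),\qquad x_n=\frac{H(x')}{k}\,s_\delta(\Gamma_2(z_1,y)).
\]
Here multiplication by $k/\tilde H$ is used on $[-H_+,H_+]$, multiplication by $H/k$ is used on $[-k,k]$, and both are continued with slope one outside these intervals. Then $G_\delta$ is a composition of five bi-Lipschitz homeomorphisms of $\R^n$. Its Lipschitz constant is bounded uniformly in $\delta$, and $G_\delta^{-1}$ is bounded on bounded sets uniformly in $\delta$.

\emph{Step 3: the Lipschitz constant.} Let $C$ be a box containing the new array, with first factor $I$ and last factor $[-H_+/2k,H_+/2k]$. On $C$ we have $|y|\le1/2$, $|\partial y/\partial z_n|\le k/\tilde H$ and $H(x')=\tilde H(z')+O(\beta)$. Moreover, $\nabla_{z'}y$ is bounded independently of $k$, $\delta$ and small $\beta$. The chain rule and \eqref{eq:snake} give, almost everywhere on $C$,
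\[
\Big|\frac{\partial x_n}{\partial z_n}\Big|\le1+O_k(\beta),\qquad\|\nabla_{z'}x_n\|\le\frac\epsilon2+O(1/k)+O_k(\beta).
\]
The gradient of $x_1$ is $(\pm1,0,\dots,0)$ on runs and $O_k(\beta)$ on turns. None of these bounds depends on $\delta$. So $DG_\delta$ is within $\epsilon/2+O(1/k)+O_k(\beta)$ of a diagonal matrix with entries in $[-1,1]$. For $k$ large and $\beta$ small, $G_\delta$ is $(1+\epsilon)$-Lipschitz on $C$.

\emph{Step 4: the limit.} Apply Lemma~\ref{lem:local} to $G_\delta/(1+\epsilon)$, with $N=1$, $c_1=0$, $C_1=C$, a fixed $\Lambda$, and with $C_1'$ equal to $C$ shrunk about its center by $1-\delta$. The maps $e_\delta=\Theta\circ G_\delta^{-1}$ have $(1+\epsilon)$-Lipschitz inverses and are uniformly bounded on $\supp\nu$.

Let $x$ be interior to a layer of $Q_j$, so that $x_n=H_j(l+y_0)/k$ with $|y_0|<1/2$. Let $t$ be the time at which the run at level $l$ passes $x_1$. Since $s_\delta(2l+y)=l(1+\delta)+y$ for $|y|\le1/2$, we have for small $\delta$
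\[
e_\delta(x)=G_\delta^{-1}(x)=\big(t,\ x_2,\dots,x_{n-1},\ \pm H_j(y_0-l\delta)/k\big).
\]
The limit $T(x)$ has property 2. Dominated convergence gives property 3.
\end{proof}

\subsection{The Dataset Unfolds into a Sheet}

The lemmas produce a latent sheet of any prescribed thickness profile, on which the density decreases away from the vertical axis.

\begin{proposition}
\label{prop:sheet}
Suppose Assumption~\ref{as:chart} holds. Let $w:[0,\infty)\to[0,\infty)$ be continuous with finitely many zeros, and suppose that
\[
v(\rho)=\big|\{x\in\R^n:\|x'\|\le\rho,\ |x_n|\le w(\|x'\|)\}\big|
\]
tends to infinity with $\rho$. Put $R=v^{-1}(\omega_n\|X^*\|^n)$. Then
\[
\LV(\mu)\le\Big(\frac{\E R^2}{n-1}\Big)^{\frac{n-1}2}\Big(\frac{\E\,w(R)^2}{3}\Big)^{\frac12}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: flattening.} Fix $\theta>1$. Let $Q_1,\dots,Q_N$ be the cells of a fine cubical grid that meet $\Omega$, and put $A_i=\theta\,(D\psi(q_i)^\top D\psi(q_i))^{1/2}$. If the mesh is small enough, Lemma~\ref{lem:cut} applies with $\phi=\psi$ and $b_i=(0,\dots,0,i)$. It gives a law $\nu_1$ that is $1$-reachable from $(\psi,\nu_0)$. This law is carried by parallelepipeds $P_i$ with disjoint ranges of the last coordinate.

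Let $f_1$ be the density of $\nu_1$. Put $p_i=\nu_1(P_i)$, and let $\bar f$ equal $p_i/|P_i|$ on $P_i$. Number the pieces so that these values are non-increasing. As $\theta\to1$ and the mesh tends to zero, $\sum_i|P_i|$ stays bounded, and
\begin{equation}
\label{eq:approx}
\max_i|P_i|\to0,\qquad\|f_1-\bar f\|_{L^1}\to0,\qquad\|\bar f^\#-f^\#\|_{L^1}\to0.
\end{equation}
The second limit says that the cell averages of the density of $\nu_0$ converge in $L^1$. For the third, note that $\det A_i$ agrees with the Jacobian of $\psi$ on $Q_i$ up to a uniform factor $\lambda\to1$. Hence $\lambda^{-1}f^\#(\lambda t)\le f_1^\#(t)\le\lambda f^\#(t/\lambda)$, and so $f_1^\#\to f^\#$ in $L^1$. The claim follows because rearrangement is an $L^1$ contraction.

\emph{Step 2: sorting.} Define $\rho_0=0$ and $v(\rho_i)=|P_1|+\dots+|P_i|$. Let $E_i\subset\R^{n-1}$ be the shell $\rho_{i-1}\le\|x'\|<\rho_i$, and put $H_i=|P_i|/\area(E_i)$, where $\area$ is Lebesgue measure on $\R^{n-1}$. Then $H_i$ is the mean of $2w(\|x'\|)$ over $E_i$. The numbers $\rho_N$ and $H_i$ stay bounded in the limit \eqref{eq:approx}.

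For small $s>0$, take a grid with spacing $s$ in the first $n-1$ directions and vertical spacing $sH_i$ over the range of $P_i$. The number of cells that meet $P_i$ is $(1+o(1))\area(E_i)/s^n$, and so is the number contained in $P_i$. With $\alpha=s^{n/(n-1)}$, the same expression counts the sites $j\in\mathbb Z^{n-1}$ with $\alpha j\in E_i$. We can therefore assign distinct sites to all these cells so that, with $o(s^{-n})$ exceptions on either side, the cells in $P_i$ are matched with the sites satisfying $\alpha j\in E_i$. The exceptional cells receive sites with $\|\alpha j\|\le\rho_N+1$.

Apply Lemma~\ref{lem:cut} with $\phi=\id$, identity matrices, and the target points $(j,0)$. The cells become an array with all sides equal to $s$ and with a gap as large as we wish.

\emph{Step 3: unfolding.} Fix $\epsilon>0$ and take the gap large enough for Lemma~\ref{lem:unfold}. Apply that lemma in each direction $l=1,\dots,n-1$, with odd numbers $k_l$. By Lemma~\ref{lem:compose}, the final law is $(1+\epsilon)^{n-1}$-reachable from $(\psi,\nu_0)$. Rescale the first $n-1$ coordinates so that every period becomes $\alpha$, and multiply the last coordinate by $k_1\cdots k_{n-1}/s$. This diagonal map has determinant at least
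\[
\prod_{l<n}\frac{\alpha}{(1+\epsilon)k_ls}\cdot\frac{k_1\cdots k_{n-1}}{s}=(1+\epsilon)^{1-n}.
\]
Let $Y=(Y',Y_n)$ have the rescaled law. Lemma~\ref{lem:compose} and the inequality of arithmetic and geometric means give
\begin{equation}
\label{eq:upper}
\LV(\mu)\le(1+\epsilon)^{n^2-1}\Big(\frac{\E\|Y'\|^2}{n-1}\Big)^{\frac{n-1}2}(\E Y_n^2)^{\frac12}.
\end{equation}

\emph{Step 4: the moments.} A cell of $P_i$ with site $j$ ends up in
\[
\big(\alpha j+[-\alpha/2,\alpha/2]^{n-1}\big)\times[-H_i/2,H_i/2].
\]
In particular, $Y$ is bounded uniformly in all the parameters. So replacing $f_1$ by $\bar f$ changes its second moments by $O(\|f_1-\bar f\|_{L^1})$. By property 2 of Lemma~\ref{lem:unfold}, the uniform law on a cell yields a uniform last coordinate. For the density $\bar f$, the two moments in \eqref{eq:upper} therefore converge, as $s\to0$, to
\[
\sum_i\frac{p_i}{\area(E_i)}\int_{E_i}\|x'\|^2\,dx'\qquad\text{and}\qquad\sum_i\frac{p_iH_i^2}{12}.
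\]
In the limit \eqref{eq:approx}, the widths of the shells tend to zero. The two sums then converge to $\int f^\#(t)\,v^{-1}(t)^2\,dt$ and $\frac13\int f^\#(t)\,w(v^{-1}(t))^2\,dt$. These equal $\E R^2$ and $\E\,w(R)^2/3$, because $\omega_n\|X^*\|^n$ has density $f^\#$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{theorem}[Least Volume up to a Constant]
\label{thm:main}
Under Assumption~\ref{as:chart}, we have $V^*(f)\le\LV(\mu)\le\kappa_nV^*(f)$, with $\kappa_n$ as in \eqref{eq:main}. Moreover, $\kappa_n\le\pi/\sqrt3$ and $\kappa_n\to\sqrt{\pi\mathrm e/6}$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, apply Proposition~\ref{prop:sheet} to
\[
w(\rho)=c_n\rho,\qquad c_n=\frac{n\omega_n}{2(n-1)\omega_{n-1}}.
\]
Then $v(\rho)=\omega_n\rho^n$, so $R=\|X^*\|$ and
\begin{equation}
\label{eq:kappa}
\frac{\LV(\mu)}{V^*}\le\frac{c_n}{\sqrt3}\,\frac{n^{n/2}}{(n-1)^{(n-1)/2}}=\kappa_n.
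\end{equation}
Log-convexity of the Gamma function gives $\omega_n/\omega_{n-1}\le\sqrt{2\pi/n}$, and the two sides are asymptotically equal. This yields the limit. It also yields $\kappa_n\le\frac94\sqrt{\pi/6}$ for $n\ge3$, which is less than $\kappa_2=\pi/\sqrt3$.
\end{proof}

\subsection{Can the Constant Be Improved?}

Our construction loses a factor because the latent density is constant across the sheet. If the data density varies slowly, every decoder suffers the same loss in its thinnest latent direction.

\begin{theorem}[Sharpness]
\label{thm:sharp}
For every $n\ge2$, the supremum of $\LV(\mu)/V^*(f)$ over continuous positive densities on boxes in $\R^n$ equals $\kappa_n$.
\end{theorem}
\begin{proof}
For $L,\Lambda>1$, let $u(x)$ be the $n$th root of $x_1/(\Lambda\omega_n)$ after truncation to $[1,L^n]$. This function on $\R^n$ has Lipschitz constant $O(1/\Lambda)$. Take the density $f=C_Lu^{-n-2}$ on the box
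\[
[0,\Lambda\omega_nL^n]\times[0,\Lambda^{-1/(n-1)}]^{n-1},
\]
where $C_L$ is the normalizing constant. Then $X^*$ has density $C_L\max(1,\|x\|)^{-n-2}$ on $B_L$. Both $\E\|X^*\|^2$ and $\E\,u(X)^2$ equal $C_L(n\omega_n\log L+O(1))$.

Consider any code, ordered so that $\sigma_n$ is smallest, and define $W$ and $G$ by \eqref{eq:white}. Then $G$ is $1$-Lipschitz along vertical lines and $|\det DG|\le1$. By the area formula, $W$ has a density bounded by $C_L(u\circ G)^{-n-2}$. For fixed $a>0$ it follows that
\begin{equation}
\label{eq:dual}
a\,\E\,u(X)^2-\E\|W\|^2\le C_L\int_{\R^n}\frac{\big(a\,u(G(z))^2-\|z\|^2\big)_+}{u(G(z))^{n+2}}\,dz.
\end{equation}
The integrand vanishes for $\|z\|>\sqrt aL$. So replacing $u(G(z))$ by $\bar u=u(G(z',0))$ changes the integral by $o(1)$ as $\Lambda\to\infty$, uniformly over all codes.

After this replacement, the integral over $z_n$ equals $\frac43\bar u^{-n-2}(a\bar u^2-\|z'\|^2)_+^{3/2}$. This expression is at most $\frac43a^{3/2}$, and it vanishes for $\|z'\|>\sqrt aL$. Write $a=b(n+2)/(n-1)$. As a function of $\bar u>0$, the expression is largest at $\bar u^2=\|z'\|^2/b$, where its value is
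\[
B\,\|z'\|^{1-n},\qquad B=4\sqrt3\,(n-1)^{-3/2}\,b^{(n+2)/2}.
\]
The integral in \eqref{eq:dual} is thus at most $B(n-1)\omega_{n-1}\log L+O(1)+o(1)$, where $O(1)$ depends only on $n$ and $a$.

Divide \eqref{eq:dual} by $\E\|X^*\|^2$, and recall that $\E\|W\|^2/\E\|X^*\|^2=(\vol(Z)/V^*)^{2/n}$. We obtain
\[
\liminf_{L\to\infty}\,\liminf_{\Lambda\to\infty}\Big(\frac{\LV(\mu)}{V^*}\Big)^{2/n}\ge a-\frac{B}{2c_n}=\frac{b}{n-1}\Big(n+2-\frac{2\sqrt3\,b^{n/2}}{c_n\sqrt{n-1}}\Big).
\]
Choose $b^{n/2}=c_n\sqrt{(n-1)/3}$. The right side becomes $bn/(n-1)$, which equals $\kappa_n^{2/n}$ by \eqref{eq:kappa}. Theorem~\ref{thm:main} gives the opposite inequality.
\end{proof}

\subsection{Least Volume on Uniform Datasets}

For uniform data, a constant density across the sheet costs nothing.

\begin{theorem}[Exact Value for Uniform Data]
\label{thm:uniform}
Let the data be uniform and satisfy Assumption~\ref{as:chart}. Then
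\[
\LV(\mu)=V^*=\frac{|\{f>0\}|}{\omega_n(n+2)^{n/2}}.
\]
The LV problem has a solution if and only if the data are elliptical. If no bending maps an open ellipsoid onto a subset of $\gX$ of full $\mu$-measure, then every sequence of codes with $\vol(Z_k)\to\LV(\mu)$ satisfies
\[
\min_i\sigma_i(Z_k)\to0\qquad\text{and}\qquad\max_i\sigma_i(Z_k)\to\infty.
\]
\end{theorem}
\begin{proof}
Here $X^*$ is uniform on $B_{r_0}$, so each of its coordinates has variance $r_0^2/(n+2)$. This gives the formula for $V^*$. Apply Proposition~\ref{prop:sheet} with $w(\rho)=|r_0^2-\rho^2|^{1/2}$. The part of the sheet with $\|x'\|\le r_0$ is the closed ball of radius $r_0$. So $\E R^2/(n-1)$ and $\E\,w(R)^2/3$ both equal $r_0^2/(n+2)$, and $\LV(\mu)=V^*$. Theorem~\ref{thm:pca} now gives the claim about solutions.

If $\min_i\sigma_i(Z_k)$ were bounded below along a subsequence, Lemmas~\ref{lem:compact} and~\ref{lem:rigid} would produce a bending of the excluded kind. So it tends to zero. The product of the STDs has a positive limit, so the largest STD tends to infinity.
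\end{proof}

\begin{corollary}
Let $D=n$ and let $\gX$ be compact. Then $\LV(\mu)=V^*$ if and only if the data are uniform or elliptical.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:pca} and~\ref{thm:uniform} give one direction. If $\LV(\mu)=V^*$ and the data are not uniform, Lemmas~\ref{lem:compact} and~\ref{lem:nocollapse} give an extremal code. By Lemmas~\ref{lem:rigid} and~\ref{lem:bend}, $X$ is then a rigid image of a vector with density $f^\#(\omega_n\|Az\|^n)$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:bend}, the last part of Theorem~\ref{thm:uniform} applies to every flat dataset other than an ellipsoid, and to the Swiss roll. On the unit square, PCA has volume $1/12$ while $\LV(\mu)=1/(4\pi)$. On the unit cube, the ratio of the two volumes grows exponentially with $n$. In these examples, the largest ratio between consecutive sorted STDs diverges along every minimizing sequence. The Dynamic Pruning criterion of \citet[\S5.2]{CDF} is based on this ratio. Applied to such a sequence, it eventually reports fewer than $n$ dimensions.
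\end{remark}

\section{The Na\"ive Volume Penalty}
\label{sec:naive}

One implementation of LV replaces the two-stage objective by the geometric mean of the numbers $\sigma_i+\eta$, taken over all $m$ latent coordinates \citep[\S5.1]{CDF}. An autoencoder may then lower its penalty by using more than $n$ active coordinates. For Gaussian scale mixtures we can rule this out.

We use the entropic Kneser--Poulsen theorem of \citet[Theorem~1.7]{AL}. It states that if $\phi:\R^N\to\R^N$ is $1$-Lipschitz, $Z$ is a random vector, and $\Xi$ is an independent standard Gaussian vector, then the differential entropy $h$ satisfies
\begin{equation}
\label{eq:kp}
h(Z+\sqrt s\,\Xi)\ge h(\phi(Z)+\sqrt s\,\Xi)\qquad\text{for all }s>0.
\end{equation}

\begin{theorem}
\label{thm:naive}
Let $X=x_0+\sqrt\xi\,Y$, where $\xi>0$ has mean $1$ and $Y$ is an independent centered Gaussian vector. Suppose $\Sigma=\Cov Y$ has rank $n$, with positive eigenvalues $\lambda_1,\dots,\lambda_n$. For every $m\ge n$ and $\eta>0$, every admissible autoencoder satisfies
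\[
\prod_{i=1}^m(\sigma_i+\eta)\ge\eta^{m-n}\prod_{i=1}^n\big(\sqrt{\lambda_i}+\eta\big).
\]
Equality holds if and only if exactly $n$ coordinates are active and they form a PCA code.
\end{theorem}
\begin{proof}
Pad $X$ and $Z=e(X)$ with zeros so that both lie in $\R^N$, and put $\lambda_i=0$ for $i>n$. Let $C_t=\Cov(Z\mid\xi=t)/t$. Apply \eqref{eq:kp} conditionally on $\xi=t$, with $s=tu^2$. The right side is the entropy of a Gaussian vector, and the left side is at most the Gaussian entropy for its covariance. Hence $\det(C_t+u^2I)\ge\det(\Sigma+u^2I)$.

The matrix $\Cov Z-\E[\xi C_\xi]$ is positive semidefinite, $\E\xi=1$, and $\log\det$ is concave. So $\det(\Cov Z+u^2I)\ge\det(\Sigma+u^2I)$. Hadamard's inequality gives
\begin{equation}
\label{eq:poly}
\prod_{i=1}^m(\sigma_i^2+u^2)\ge\prod_{i=1}^m(\lambda_i+u^2)\qquad\text{for all }u>0.
\end{equation}
Take logarithms and integrate, using the Poisson formula
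\[
\log(\sigma+\eta)=\frac1\pi\int_0^\infty\log(\sigma^2+u^2)\,\frac{\eta\,du}{\eta^2+u^2}\qquad(\sigma\ge0).
\]
This proves the inequality. If equality holds, the two polynomials in \eqref{eq:poly} coincide, so the $\sigma_i^2$ are a permutation of the $\lambda_i$. The data are elliptical, and by \eqref{eq:det} the $n$ active coordinates have volume $V^*$. They form a PCA code by Theorem~\ref{thm:pca}. The converse is immediate.
\end{proof}

\section{Related Works}
\label{sec:related}

Linear autoencoders have long been known to find the principal subspace \citep{BK,BH}. Suitable regularizers also recover the individual components \citep{Rippel,Bao}, and the PCA theorem of \citet{CF} and \citet{CDF} is of this kind. The closest nonlinear guarantee that we know is due to \citet{PCAE}. Their loss combines weighted latent variances with a term that matches latent distances to geodesic distances. LV receives no such distances, so in Theorem~\ref{thm:pca} the isometry has to be deduced from minimality of the volume. Table~\ref{tab:compare} compares these results.

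\begin{table}[ht]
\centering\small
\caption{Guarantees for Autoencoders with Variance-Ordered Latent Coordinates}
\label{tab:compare}
\begin{tabular}{l|ccc}
\toprule
&This paper&\citet{CDF}&\citet{PCAE}\\
\midrule
Nonlinear maps?&yes&no&yes\\
Geodesic distances needed?&no&no&yes\\
Data in the PCA statement&elliptical, may be bent&any sample&intrinsically Euclidean\\
Nonlinear least volume&within sharp $\kappa_n$&not treated&not treated\\
\bottomrule
\end{tabular}
\end{table}

Latent variances were minimized over volume-preserving maps by \citet{Parra}. \citet{Draxler} showed that an optimal volume-preserving flow sorts the data by density. Together with the extremal property of ellipsoids \citep{Hensley} and the link between contractions and majorization \citep{MR,AALMZ}, this is the background of Lemma~\ref{lem:lower}. Volume-preserving flows may compress some directions arbitrarily, which the Lipschitz constraint forbids an LV encoder to do. Theorems~\ref{thm:main} and~\ref{thm:sharp} give the exact worst-case price of this restriction.

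Snake maps between rectangles were used by \citet{Guth}, with estimates up to dimensional constants. Repeated folding is also a standard way to obtain almost full symplectic embeddings \citep{Schlenk}. Lemma~\ref{lem:unfold} borrows this idea and carries it out with a Lipschitz constant tending to one, with variable thickness, and with global homeomorphisms. The number $\pi\mathrm e/6$ is familiar as the high-resolution loss of scalar quantization \citep{GP}. In both places it compares a uniform coordinate with a Gaussian one.

\section{Conclusion}
\label{sec:conclusion}

We analyzed Least Volume without assuming that the autoencoder is linear. The main findings are the following.
\begin{itemize}
\item On unimodal elliptical data, flat or bent, the solutions are exactly PCA in isometric coordinates. They are stable unless the density is uniform.
\item On compact datasets with a global chart, the rearranged density determines the least volume up to the sharp factor $\kappa_n<1.82$.
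\item On uniform datasets with a global chart, the least volume depends only on the measure of the dataset. It is attained only in the elliptical case, and approaching it can collapse a true dimension.
\end{itemize}

These results have three limits.
\begin{itemize}
\item \emph{Idealized models.} We treat population laws, exact reconstruction and unrestricted capacity. We make no claim about the autoencoders that gradient descent finds in a fixed architecture.
\item \emph{Topology.} The upper bound needs a compact dataset with a global chart. It does not cover datasets whose embedding dimension exceeds their intrinsic dimension.
\item \emph{Exact values.} For data that are neither uniform nor elliptical, we do not determine where $\LV(\mu)$ lies in the interval \eqref{eq:main}, or whether it is attained.
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem[Aishwarya et~al.(2023)]{AALMZ}
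G.~Aishwarya, I.~Alam, D.~Li, S.~Myroshnychenko, and O.~Zatarain-Vera. Entropic exercises around the Kneser--Poulsen conjecture. \emph{Mathematika}, 69:841--866, 2023.

\bibitem[Aishwarya and Li(2024)]{AL}
G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664, 2024.

\bibitem[Alcorta(2026)]{Alcorta}
P.~Alcorta. Generalized variance and optimal prediction. arXiv:2612.20676, 2026.

\bibitem[Baldi and Hornik(1989)]{BH}
P.~Baldi and K.~Hornik. Neural networks and principal component analysis: Learning from examples without local minima. \emph{Neural Networks}, 2:53--58, 1989.

\bibitem[Bao et~al.(2020)]{Bao}
X.~Bao, J.~Lucas, S.~Sachdeva, and R.~Grosse. Regularized linear autoencoders recover the principal components, eventually. In \emph{NeurIPS}, 2020.

\bibitem[Bourlard and Kamp(1988)]{BK}
H.~Bourlard and Y.~Kamp. Auto-association by multilayer perceptrons and singular value decomposition. \emph{Biological Cybernetics}, 59:291--294, 1988.

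\bibitem[Burago and Ivanov(2010)]{BI}
D.~Burago and S.~Ivanov. Boundary rigidity and filling volume minimality of metrics close to a flat one. \emph{Annals of Mathematics}, 171:1183--1211, 2010.

\bibitem[Chen and Fuge(2024)]{CF}
Q.~Chen and M.~Fuge. Compressing latent space via least volume. In \emph{ICLR}, 2024.

\bibitem[Chen et~al.(2024)]{CDF}
Q.~Chen, C.~Diniz, and M.~Fuge. Least volume analysis. arXiv:2404.17773, 2024.

\bibitem[Draxler et~al.(2024)]{Draxler}
F.~Draxler, S.~Wahl, C.~Schn\"orr, and U.~K\"othe. On the universality of volume-preserving and coupling-based normalizing flows. arXiv:2402.06578, 2024.

\bibitem[Eaton(1986)]{Eaton}
M.~L. Eaton. A characterization of spherical distributions. \emph{Journal of Multivariate Analysis}, 20:272--276, 1986.

\bibitem[Gish and Pierce(1968)]{GP}
H.~Gish and J.~Pierce. Asymptotically efficient quantizing. \emph{IEEE Transactions on Information Theory}, 14:676--683, 1968.

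\bibitem[Guth(2007)]{Guth}
L.~Guth. The width-volume inequality. \emph{Geometric and Functional Analysis}, 17:1139--1179, 2007.

\bibitem[Hensley(1980)]{Hensley}
D.~Hensley. Slicing convex bodies---bounds for slice area in terms of the body's covariance. \emph{Proceedings of the American Mathematical Society}, 79:619--625, 1980.

\bibitem[Melbourne and Roberto(2023)]{MR}
J.~Melbourne and C.~Roberto. Transport-majorization to analytic and geometric inequalities. \emph{Journal of Functional Analysis}, 284:109717, 2023.

\bibitem[Nimmo-Smith(1979)]{NS}
I.~Nimmo-Smith. Linear regressions and sphericity. \emph{Biometrika}, 66:390--392, 1979.

\bibitem[Parra et~al.(1996)]{Parra}
L.~Parra, G.~Deco, and S.~Miesbach. Statistical independence and novelty detection with information preserving nonlinear maps. \emph{Neural Computation}, 8:260--269, 1996.

\bibitem[Rippel et~al.(2014)]{Rippel}
O.~Rippel, M.~Gelbart, and R.~Adams. Learning ordered representations with nested dropout. In \emph{ICML}, 2014.

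\bibitem[Schlenk(2005)]{Schlenk}
F.~Schlenk. \emph{Embedding Problems in Symplectic Geometry}. De Gruyter, 2005.

\bibitem[Tukia(1980)]{Tukia}
P.~Tukia. The planar Sch\"onflies theorem for Lipschitz maps. \emph{Annales Academiae Scientiarum Fennicae, Series A I Mathematica}, 5:49--72, 1980.

\bibitem[Zhan et~al.(2026)]{PCAE}
Q.~Zhan, Z.~Zhou, Z.~Wang, and L.~Shen. PCAE: Learning ordered representations in latent space for intrinsic dimension estimation via principal component autoencoder. arXiv:2601.19179, 2026.

\end{thebibliography}

\end{document}
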